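# Growing Dimensional Time Series Regression: A Unit High-Order Long-Run Variance and Inference beyond Martingale Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Seo (2023) study Wald tests of a growing number $p$ of restrictions in time series regressions with martingale difference errors. They obtain a $\mathcal N(0,\mathcal V)$ limit, where $\mathcal V$ is an unknown high-order long-run variance (HLV), and a pivotal test for $p=o(n^{1/4})$. We strengthen this theory in two ways. First, we prove that the limit is standard normal, without their stationarity, cumulant or covariance conditions. In particular, $\mathcal V=1$ whenever the assumptions for their pivotal test hold. Second, we construct a test with a Student limit that allows serially correlated errors, a misspecified regression function and $p\log p=o(n)$. It detects alternatives at the same rate as the Wald test. When the second moments of the regressors are stable, a version of the Chow test also allows $p$ to exceed $n$.

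## 1. Introduction

This paper studies tests of many restrictions in time series regression. It identifies the limit variance in the main theorem of Gupta and Seo (2023, henceforth GS). It then extends inference to serially correlated errors and to a number of regressors that is almost proportional to the sample size $n$.

Long autoregressions, distributed lag models and series regressions all lead to hypotheses about many coefficients. With independent data, a Wald statistic for $p$ restrictions is asymptotically standard normal after centering by $p$ and dividing by $\sqrt{2p}$; see de Jong and Bierens (1994) and Hong and White (1995). If one can condition on the regressors, $p$ may be proportional to $n$, as in Anatolyev (2012) and Anatolyev and Sølvsten (2023). Feedback rules out such conditioning. Mikusheva and Sølvsten (2023) describe the resulting bias and correct it for a scalar contrast under linear feedback.

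For joint hypotheses, the closest results are those of GS and their extension to an unknown break date in Gupta and Seo (2025). Both papers obtain a limit variance $\mathcal V$ built from fourth-order cross moments, treat it as a nuisance parameter, and remove it by random scaling.

Our first result is that $\mathcal V=1$. We need only that the average conditional variance of the score converges in operator norm, at any rate, and that a Lyapunov condition holds. The ordinary chi-square test is therefore asymptotically valid in this framework. For slowly growing $p$, and under further conditions, a chi-square limit could also be extracted from Gaussian approximations for martingales such as those of Belloni and Oliveira (2018), Li and Liao (2020) and Cattaneo et al. (2022). We instead compute the conditional variance of the quadratic form directly.

Our second result treats a case that GS point out is outside their theory: errors that are merely orthogonal to the regressors. Examples are the local projections of Jordà (2005) and regressions whose approximation error is not negligible. Sun and Wang (2019) give an autocorrelation robust Chow test for fixed $p$. We give one for $p\log p=o(n)$ under mixing and moment conditions, whereas the pivotal test of GS requires $p=o(n^{1/4})$. For comparison, the bias correction of Chang et al. (2023) for a scalar projection parameter, with independent data, reaches $p=o(n^{2/3})$.

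Section 2 sets out the model. Section 3 derives the limit of the Wald statistic, and Section 4 presents the autocorrelation robust test. Section 5 covers general linear restrictions. Appendix A contains the proofs and Appendix B checks our conditions in three examples. The results are asymptotic, and we report no simulations.

## 2. The Chow Test with Many Regressors

Fix $\gamma\in(0,1)$. Regime 1 consists of the first $n_1=[n\gamma]$ dates and regime 2 of the remaining $n_2$ dates. In regime $i$,
$$
y_t=x_t'\beta_i+e_t,\qquad x_t\in\mathbb R^p .
$$
With $\delta=\beta_2-\beta_1$, the null hypothesis is $\mathcal H_0:\delta=0$. The law of the data may depend on $n$, and $p\to\infty$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. The positive constants $c,C$ do not depend on $n$.

Let $\hat\delta$ be the least squares estimator of $\delta$. Put $x_t(\gamma)=(x_t',x_t'1\{t>n_1\})'$ and $\hat M(\gamma)=n^{-1}\sum_t x_t(\gamma)x_t(\gamma)'$. Let $\hat\Omega(\gamma)$ estimate the average variance of $x_t(\gamma)e_t$, for instance by the Eicker–White formula. Let $\hat\Sigma$ be the lower right $p\times p$ block of $\hat M(\gamma)^{-1}\hat\Omega(\gamma)\hat M(\gamma)^{-1}$. The Wald statistic and its normalization are
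$$
W_n=n\hat\delta'\hat\Sigma^{-1}\hat\delta,\qquad \mathcal Q_n=\frac{W_n-p}{\sqrt{2p}} .
$$

We use the three examples of GS: regression on many series and their lags (E1), infinite-order autoregression (E2), and nonparametric series regression (E3).

## 3. Limit Distribution of $\mathcal Q_n$

In this section $x_t$ is $\mathcal F_{t-1}$-measurable for a filtration $\{\mathcal F_t\}$, and $e_t=r_t+\varepsilon_t$. Here $r_t$ is an approximation error and $\varepsilon_t$ is a martingale difference. The moments $\sigma_t^2=E(\varepsilon_t^2|\mathcal F_{t-1})$ and $\kappa_t=E(\varepsilon_t^4|\mathcal F_{t-1})$ are finite but need not be bounded.

### 3.1. Null Distribution

Let $\Omega$ be a nonrandom positive definite matrix and put $\xi_t=\Omega^{-1/2}x_t\varepsilon_t$.

**Assumption 1.**

(i) $\big\|n^{-1}\sum_{t\le[ns]}E(\xi_t\xi_t'|\mathcal F_{t-1})-sI\big\|=o_p(1)$ for $s\in\{\gamma,1\}$.

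(ii) $\big\|n^{-2}\sum_{t\le n}E(\|\xi_t\|^2\xi_t\xi_t'|\mathcal F_{t-1})\big\|=o_p(1)$.

The next assumption is used only to replace estimated quantities by their limits. Write $\Omega(\gamma)=\begin{pmatrix}1&1-\gamma\\1-\gamma&1-\gamma\end{pmatrix}\otimes\Omega$.

**Assumption 2.** The eigenvalues of $\Omega$ and of a nonrandom symmetric matrix $M$ lie in $[\lambda_n,C]$, where $0<\lambda_n\le1$. For $s\in\{\gamma,1\}$,
$$
\Big\|\frac1n\sum_{t\le[ns]}x_tx_t'-sM\Big\|+\Big\|\frac1n\sum_{t\le[ns]}x_tx_t'\sigma_t^2-s\Omega\Big\|=O_p(\varkappa_p).
$$
Moreover $\|\hat\Omega(\gamma)-\Omega(\gamma)\|=O_p(v_p)$, $\ \sqrt p(\lambda_n^{-4}\varkappa_p+\lambda_n^{-3}v_p)\to0$, and $\sum_t r_t^2=o_p(\lambda_n)$.

Assumption 3 of GS implies our Assumption 1(i) and all of Assumption 2 except its last condition. That condition follows from their Assumption 2 when $\lambda_n$ is bounded away from zero.

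With $\psi_t=(1\{t\le n_1\}-\gamma)/\sqrt{\gamma(1-\gamma)}$, the leading term of $\mathcal Q_n$ is
$$
\mathcal S_n=\frac{\sqrt2}{n\sqrt p}\sum_{s<t}\psi_s\psi_t\,\xi_s'\xi_t .
$$
GS prove their Theorem 3.1 by showing that $\mathcal S_n\overset d\to\mathcal N(0,\mathcal V)$ under their Assumptions 1–5. Their Assumptions 4 and 5 postulate the existence of $\mathcal V$, fourth-order stationarity, and bounds on cumulants and on eighth-order covariances. We use none of these conditions.

**Theorem 3.1.** *(i) Under Assumption 1, $\mathcal S_n\overset d\to\mathcal N(0,1)$.*

*(ii) Under Assumptions 1–2 and $\mathcal H_0$, $\mathcal Q_n\overset d\to\mathcal N(0,1)$. Hence the test that compares $W_n$ with a $\chi^2_p$ quantile has correct asymptotic size.*

**Corollary 3.1.** *Under the conditions of Theorem 4.1 of GS, $\mathcal V=1$. The same holds under the conditions of their Theorem 3.1, provided that either $p^2=o(n\lambda_n^2)$ or their Assumption 4 holds for the filtration $\{\mathcal F_t\}$.*

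The bound $p^2=o(n\lambda_n^2)$ is also used in the proof in GS, to remove diagonal terms. With the same proviso, the corollary applies to the HLV in Gupta and Seo (2025), since that factor is the limit variance at any fixed break date.

An exact formula shows where finite-sample departures from one come from. Put $a_t=n^{-1/2}\psi_t\Omega^{-1/2}x_t$, $\ S_n=\sum_ta_t\varepsilon_t$ and $V_n=\sum_ta_ta_t'\sigma_t^2$.

**Proposition 3.1.** *If $E\|\xi_t\|^4<\infty$ for all $t$, then*
$$
\operatorname{var}(\mathcal S_n)=1+\frac1pE\Big\{2S_n'(V_n-I)S_n-\operatorname{tr}\big[(V_n-I)^2\big]-\sum_t\|a_t\|^4\sigma_t^4\Big\}.
$$

Apart from a diagonal term, the high-order autocovariances enter only through the sampling error $V_n-I$. This error can be large in moderate samples, so our results do not contradict the finite-sample gains that GS report for their corrections.

### 3.2. Local Alternatives

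**Theorem 3.2.** *Let Assumptions 1–2 hold, and suppose that $n\gamma(1-\gamma)\,\delta'M\Omega^{-1}M\delta/\sqrt{2p}\to\mu<\infty$. Then $\mathcal Q_n\overset d\to\mathcal N(\mu,1)$.*

The limiting power at level $\alpha$ is thus $\Phi(\mu-z_{1-\alpha})$, with no unknown scale. For well conditioned $M$ and $\Omega$, these alternatives have $\|\delta\|$ of order $p^{1/4}/\sqrt n$.

## 4. Autocorrelation Robust Testing

### 4.1. Discussion

We now drop Assumptions 1 and 2 and require only $E(x_te_t)=0$. Thus $\beta_i$ is a linear projection coefficient, and $\mathcal H_0$ says that the projection is stable.

Two difficulties arise. The mean of the quadratic form now involves $\operatorname{tr}(\Omega^{-1}\Lambda)$, where $\Omega$ and $\Lambda$ are the variance and long-run variance of $x_te_t$. Recentering would require this trace to relative accuracy $o(p^{-1/2})$. In addition, least squares is biased, and its squared bias enters the statistic. We handle both by taking inner products between nearly unbiased estimates from separate parts of the sample.

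Let $\mathfrak b_n(h)$ be the $\beta$-mixing coefficient of the data. It is the supremum over $s$ of the total variation distance between the joint law of $\{(y_t,x_t):t\le s\}$ and $\{(y_t,x_t):t>s+h\}$ and the product of their laws.

**Assumption 3.** The integers $\ell=\ell_n\ge1$ satisfy $\ell\log p=o(n)$ and $(n/\ell)\,\mathfrak b_n(\ell)\to0$.

**Assumption 4.** $E(x_te_t)=0$ for all $t$. For $i=1,2$ there are nonrandom symmetric matrices $M_i,\Lambda_i$, with eigenvalues in $[c,C]$, such that the following hold for unit vectors $v$ and intervals $B$ in regime $i$ with $|B|\ge\ell$.

(i) $E\big(\sum_{t\in B}v'x_te_t\big)^4\le C|B|^2$.

(ii) $E\big\|\sum_{t\in B}(x_tx_t'-M_i)v\big\|^2\le C\ell|B|$.

(iii) $\big\||B|^{-1}\operatorname{var}\big(\sum_{t\in B}x_te_t\big)-\Lambda_i\big\|\to0$ along any sequence of intervals with $\liminf|B|/n>0$.

Appendix B verifies these conditions in E1–E3 for $p\log p=o(n)$. They involve no conditional mean restriction and no rate for the approximation error. The regimes may also have different second moments. In exchange we assume mixing, which GS use only in their examples, and eigenvalues bounded away from zero.

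### 4.2. Test Statistic

Fix an integer $K\ge3$ and $\eta\in(0,1/4)$, and let $J=\lceil\log_4p\rceil$. In regime $i$, lay out the following blocks of consecutive dates, skipping $\ell$ dates after each block.

- One pilot block of length $m_i\ell$, where $m_i=[\eta n_i/\ell]$.
- For each $k=1,\dots,K$, a group of blocks $B_1,\dots,B_{J+1}$ with
$$
|B_j|=\Big[\frac{\eta n_i}{K}\Big(2^{j-J-1}+\frac1J\Big)\Big]\quad(j\le J),\qquad |B_{J+1}|=N_i=\Big[\frac{(1-4\eta)n_i}{K}\Big].
$$

We call $B_{J+1}$ the main block. The blocks use at most $(1-\eta)n_i$ dates and the gaps use $o(n)$, so the layout fits for large $n$.

Cut the pilot block into $m_i$ pieces of length $\ell$, and let $A_s$ be the average of $x_tx_t'$ over piece $s$. Define
$$
\hat M_i=\frac1{m_i}\sum_{s=1}^{m_i}(A_s\wedge\chi_i),\qquad \chi_i=\sqrt{m_i/\log p},
$$
where $A\wedge\chi$ replaces every eigenvalue of $A$ above $\chi$ by $\chi$. This spectral truncation follows an idea of Minsker (2018).

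Let $b_0$ be the least squares estimate on the pilot block. Within group $k$, compute
$$
b_j=b_{j-1}+\hat M_i^{-1}\frac1{|B_j|}\sum_{t\in B_j}x_t(y_t-x_t'b_{j-1}),\qquad j=1,\dots,J+1,\tag{4.1}
$$
and set $\tilde\beta_{ik}=b_{J+1}$. If a matrix is singular, any generalized inverse may be used.

Recursion (4.1) is a mini-batch stochastic gradient method. Removing bias with products of independent Gram matrices is a known device; related forms appear in Robins et al. (2008), Kong and Valiant (2018) and Kahalé (2024). Jain et al. (2021) separate batches of a time series by gaps.

**Assumption 5.** The symmetric matrix $\hat H$ is computed from the pilot blocks, and $\|\hat H-H\|=o_p(1)$ for a nonrandom symmetric $H$ with eigenvalues in $[c,C]$.

By Lemma A.2, the choice $\hat H=\{\hat M_1^{-1}/\gamma+\hat M_2^{-1}/(1-\gamma)\}^{-1}$ always qualifies under Assumptions 3–4.

Put $\tilde\delta_k=\tilde\beta_{2k}-\tilde\beta_{1k}$ and form the $\nu=K(K-1)/2$ numbers
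$$
Z_{kl}=\tilde\delta_k'\hat H\tilde\delta_l,\qquad k<l .
$$
With $\bar Z$ their mean and $s_Z^2=(\nu-1)^{-1}\sum_{k<l}(Z_{kl}-\bar Z)^2$, our statistic is
$$
\mathcal T_n=\sqrt\nu\,\bar Z/s_Z .\tag{4.2}
$$
The diagonal products are omitted as in Chen and Qin (2010). Studentizing pairwise inner products is due to Li (2022), for independent vectors, and the use of subsample estimates follows Ibragimov and Müller (2010).

Define
$$
\Sigma=\frac{M_1^{-1}\Lambda_1M_1^{-1}}{\gamma}+\frac{M_2^{-1}\Lambda_2M_2^{-1}}{1-\gamma},\qquad
\mu_n=\frac{n\,\delta'H\delta}{\sqrt{2\operatorname{tr}[(H\Sigma)^2]}} .\tag{4.3}
$$
Let $t_m(\theta)$ denote the Student law with $m$ degrees of freedom and noncentrality $\theta$.

**Theorem 4.1.** *Let Assumptions 3–5 hold. If $\mu_n\to\mu<\infty$, then*
$$
\mathcal T_n\overset d\to t_{\nu-1}\Big((1-4\eta)\sqrt{1-1/K}\;\mu\Big).
$$
*In particular, the limit under $\mathcal H_0$ is the central Student law. If $\mu_n\to\infty$, then $\mathcal T_n\overset p\to\infty$.*

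The test rejects for large $\mathcal T_n$. It needs no estimate of $\Lambda_i$, and it detects breaks of order $p^{1/4}/\sqrt n$. As $K\to\infty$ and $\eta\to0$, its limiting power tends to $\Phi(\mu-z_{1-\alpha})$.

If $H$ is proportional to $\Sigma^{-1}$, then $\mu_n=n\delta'\Sigma^{-1}\delta/\sqrt{2p}$. This is the Wald noncentrality of Theorem 3.2 when $M_i=M$ and $\Lambda_i=\Omega$. The weight given after Assumption 5 has this property if $\Lambda_i=\sigma^2M_i$. In general, one can use the inverse of any pilot estimator of $\Sigma$ that is consistent in operator norm. We do not construct such an estimator over the whole range of $p$.

### 4.3. Stable Second Moments

GS assume the same matrix $M$ in both regimes. When $E(x_tx_t')$ is constant, the growth condition can be dropped from the Chow test. Fix a nonrandom $b\in\mathbb R^p$, such as $b=0$, and let $\zeta_t=x_t(y_t-x_t'b)$. A break then shifts the mean of $\zeta_t$ by $M\delta$. Cho et al. (2024) use this reduction to locate breaks; see also Wang and Shao (2020) on tests for the mean of a high-dimensional time series.

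Lay out only the main blocks and their gaps. Let $\tilde\delta_k$ be the average of $\zeta_t$ over main block $k$ of regime 2 minus its average over main block $k$ of regime 1. Compute (4.2) with $\hat H=I$.

**Theorem 4.2.** *Suppose that $E(x_te_t)=0$ and $E(x_tx_t')=M$ for all $t$, that $\ell=o(n)$, and that $(n/\ell)\mathfrak b_n(\ell)\to0$. Let Assumption 4(i) and (iii) hold for $\zeta_t-E\zeta_t$ in place of $x_te_t$, with the eigenvalues of $\Lambda_i$ in $[c,C]$. Then the conclusions of Theorem 4.1 hold with*
$$
\mu_n=\frac{n\|M\delta\|^2}{\sqrt{2\operatorname{tr}(\Sigma^2)}},\qquad \Sigma=\frac{\Lambda_1}{\gamma}+\frac{\Lambda_2}{1-\gamma}.
$$

In E1 with lags of bounded order, this allows $p$ to be any power of $n$; see Appendix B.

## 5. General Linear Restrictions of Growing Rank

Consider a single regime, $y_t=x_t'\beta+e_t$, and the hypothesis $R\beta=r_0$. The matrix $R$ has rank $q\le p$, and $q\to\infty$. Without loss of generality its rows are orthonormal.

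The HLV is again one in the martingale setting. Here $\xi_t$ is replaced by $O\xi_t$, where
$$
O=(RM^{-1}\Omega M^{-1}R')^{-1/2}RM^{-1}\Omega^{1/2}.
$$
Since $OO'=I_q$, the vectors $O\xi_t$ inherit Assumption 1. Lemma A.1 then gives a standard normal limit for their quadratic form.

For the robust test, apply Section 4.2 to the whole sample as one regime, obtaining $\tilde\beta_1,\dots,\tilde\beta_K$. Compute (4.2) from $\tilde\delta_k=R\tilde\beta_k-r_0$ and a $q\times q$ weight, such as $\hat H=(R\hat M_1^{-1}R')^{-1}$.

**Theorem 5.1.** *Let Assumptions 3–5 hold for a single regime. Then the conclusions of Theorem 4.1 hold, with $\mu_n$ computed from $\delta=R\beta-r_0$ and $\Sigma=RM_1^{-1}\Lambda_1M_1^{-1}R'$.*

The rank $q$ may grow arbitrarily slowly, and the other $p-q$ coefficients are unrestricted. We do not know whether the factor $\log p$ can be removed from Theorems 4.1 and 5.1.

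## Appendix A. Proofs of Theorems

### A.1. Proofs for Section 3

**Lemma A.1.** *Let $a_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable, with $d\to\infty$. Put*
$$
S_t=\sum_{s\le t}a_s\varepsilon_s,\qquad V_t=\sum_{s\le t}a_sa_s'\sigma_s^2,\qquad U_t=\sum_{s\le t}\|a_s\|^2a_sa_s'\kappa_s .
$$
*If $\|V_n-I\|+\|U_n\|=o_p(1)$, then*
$$
X_n:=\sqrt{2/d}\,\sum_tS_{t-1}'a_t\varepsilon_t\overset d\to\mathcal N(0,1),\qquad \frac{\|S_n\|^2-\operatorname{tr}V_n}{\sqrt{2d}}=X_n+o_p(1).
$$

*Proof.* **Step 1: localization.** Choose $\epsilon_n\to0$ with $P(\|U_n\|>\epsilon_n)\to0$. Set $a_t$ to zero from the first date at which $\|V_t\|>2$ or $\|U_t\|>\epsilon_n$. This rule is predictable, and with probability tending to one it changes nothing. We may therefore assume that $\|V_n\|\le2$ and $\|U_n\|\le\epsilon_n$ surely.

Doob's inequality then gives $E\max_t\|S_t\|^2\le8d$. Also
$$
\sum_t\|a_t\|^4\sigma_t^4\le\sum_t\|a_t\|^4\kappa_t=\operatorname{tr}U_n\le d\epsilon_n .\tag{A.1}
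$$
Hence $\sum_t\|a_t\|^2(\varepsilon_t^2-\sigma_t^2)$ has variance $o(d)$. This proves the second claim.

**Step 2: summation by parts.** For symmetric matrices $D_0,\dots,D_n$,
$$
S_n'D_nS_n=\sum_tS_{t-1}'(D_t-D_{t-1})S_{t-1}+2\sum_tS_{t-1}'D_ta_t\varepsilon_t+\sum_ta_t'D_ta_t\varepsilon_t^2 .\tag{A.2}
$$
Suppose that $0=G_0\preceq G_1\preceq\dots\preceq G_n\preceq\Theta I$, where $G_t$ is predictable and $\Theta$ is nonrandom. Take $D_t=\Theta I-G_t$ in (A.2). The left side is nonnegative and the middle sum has mean zero, so
$$
E\sum_tS_{t-1}'(G_t-G_{t-1})S_{t-1}\le\Theta\,E\operatorname{tr}V_n\le2\Theta d .\tag{A.3}
$$

From now on let $D_t=I-V_t$, so that $\|D_t\|\le1$. Write $\bar a_t=\sigma_ta_t$ and $T=\sum_t(S_{t-1}'\bar a_t)^2$. Since
$$
\operatorname{tr}D_{t-1}^2-\operatorname{tr}D_t^2=2\bar a_t'D_t\bar a_t+\|\bar a_t\|^4,
$$
identity (A.2) becomes
$$
\begin{aligned}
T={}&\frac12\Big(d-\operatorname{tr}D_n^2-\sum_t\|\bar a_t\|^4\Big)-S_n'D_nS_n\\
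&+\sum_ta_t'D_ta_t(\varepsilon_t^2-\sigma_t^2)+2\sum_tS_{t-1}'D_ta_t\varepsilon_t .
\end{aligned}\tag{A.4}
$$
By $\|D_n\|=o_p(1)$ and (A.1), the first line is $d/2+o_p(d)$. The first sum on the second line has variance $o(d)$.

**Step 3: the last sum in (A.4).** Let $\mathsf A$ be the $n\times d$ matrix with rows $\bar a_t'$. Let $\mathsf L$ be the lower triangular part of $\mathsf P=\mathsf{AA}'$, including the diagonal. We claim that $\|\mathsf L\|\le Cd^{1/4}$.

We have $\|\mathsf P\|\le2$. Each row of $\mathsf P$ therefore has squared norm at most 4, and these squared norms sum to $\operatorname{tr}V_n^2\le4d$. Group consecutive rows, closing a group as soon as its squared norms total at least $4\sqrt d$. There are at most $\sqrt d+1$ groups, each with total at most $8\sqrt d$. Partition the columns in the same way.

The block diagonal part of $\mathsf L$ has norm at most $(8\sqrt d)^{1/2}$, by the Frobenius bound on each block. In the rest of $\mathsf L$, each block row is a submatrix of $\mathsf P$ padded with zeros. That part therefore has norm at most $2(\sqrt d+1)^{1/2}$. The claim follows.

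Now put $G_t=\sum_{s\le t}D_s\bar a_s\bar a_s'D_s$. For a unit vector $v$, the number $\bar a_t'D_tv$ is entry $t$ of $(I-\mathsf L)\mathsf Av$. Hence
$$
v'G_nv=\|(I-\mathsf L)\mathsf Av\|^2\le C\sqrt d .
$$
By (A.3), the last sum in (A.4) has variance $O(d^{3/2})$. We conclude that $2T/d\overset p\to1$.

**Step 4: the limit.** The sum of the conditional variances of the terms of $X_n$ is $2T/d$. Applying (A.3) with $G_t=U_t$ gives
$$
\sum_t(S_{t-1}'a_t)^4\kappa_t\le\max_t\|S_t\|^2\sum_tS_{t-1}'(U_t-U_{t-1})S_{t-1}=o_p(d^2).
$$
This is the conditional Lyapunov condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof. ∎

*Proof of Theorems 3.1 and 3.2.* Take $d=p$ and $a_t=n^{-1/2}\psi_t\Omega^{-1/2}x_t$. The factor $\psi_t^2$ equals $(1-\gamma)/\gamma$ in regime 1 and $\gamma/(1-\gamma)$ in regime 2. Assumption 1 therefore gives the conditions of Lemma A.1. Since $X_n=\mathcal S_n$, Theorem 3.1(i) follows.

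Now impose Assumption 2. Let
$$
\Sigma_0=\frac{M^{-1}\Omega M^{-1}}{\gamma(1-\gamma)},\qquad L=\sqrt{\gamma(1-\gamma)}\,\Omega^{-1/2}M .
$$
Then $L\Sigma_0L'=I$ and $\|L\|^2\le C/\lambda_n$. The matrix $\Sigma_0$ results from replacing $\hat M(\gamma)$ and $\hat\Omega(\gamma)$ in $\hat\Sigma$ by their population counterparts. The inverse $\hat M(\gamma)^{-1}$ has norm $O_p(\lambda_n^{-1})$ and differs from its counterpart by $O_p(\lambda_n^{-2}\varkappa_p)$. Thus
$$
\|L\hat\Sigma L'-I\|=O_p(\lambda_n^{-4}\varkappa_p+\lambda_n^{-3}v_p)=o_p(p^{-1/2}).
$$

Write $\gamma_1=\gamma$ and $\gamma_2=1-\gamma$. With sums taken over regime $i$,
$$
\Big\|M\Big(\frac1n\sum x_tx_t'\Big)^{-1}-\gamma_i^{-1}I\Big\|=O_p(\varkappa_p/\lambda_n).
$$
Lenglart's inequality gives $\|n^{-1/2}\sum x_t\varepsilon_t\|=O_p(\sqrt p)$. The Cauchy–Schwarz inequality gives $\|n^{-1/2}\sum x_tr_t\|=o_p(\lambda_n^{1/2})$. With $g=\sqrt nL\delta$, it follows that
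$$
\|\sqrt nL\hat\delta-(g-S_n)\|=O_p(\lambda_n^{-3/2}\varkappa_p\sqrt p)+o_p(1)=o_p(1).
$$
We have $\|S_n\|^2=O_p(p)$, $\ \|g\|^2/\sqrt{2p}\to\mu$ and $g'S_n=O_p(\|g\|)$. Hence
$$
W_n=\|g\|^2+\|S_n\|^2+o_p(\sqrt p).
$$
Finally, $|\operatorname{tr}V_n-p|=O_p(p\varkappa_p/\lambda_n)=o_p(\sqrt p)$. Lemma A.1 now gives Theorem 3.2, and Theorem 3.1(ii) is the case $g=0$. ∎

*Proof of Corollary 3.1.* It suffices to verify Assumption 1(ii), since $\mathcal S_n$ then converges to both $\mathcal N(0,\mathcal V)$ and $\mathcal N(0,1)$. The norm in that assumption is at most $n^{-2}\sum_tE(\|\xi_t\|^4|\mathcal F_{t-1})$.

GS assume that $\kappa_t\le C$ and that the regressors have bounded fourth moments. This bound is therefore $O_p(p^2/(n\lambda_n^2))$. It is negligible if $p^2=o(n\lambda_n^2)$, and in particular under their Theorem 4.1, which requires $p^2=o(\sqrt n\lambda_n^2)$. Alternatively, their Assumption 4 for the filtration $\{\mathcal F_t\}$ gives $\max_tE(\|\xi_t\|^4|\mathcal F_{t-1})=o_p(n)$, which also suffices. ∎

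*Proof of Proposition 3.1.* Identity (A.4) is algebraic and holds without localization. Its terms are integrable by Hölder's inequality, and the two sums on its second line have mean zero. Take expectations and use $\operatorname{var}(\mathcal S_n)=2E(T)/p$. ∎

### A.2. Proofs for Sections 4 and 5

We use three standard facts.

**(F1)** The joint law of $m$ blocks of data, separated by gaps of at least $\ell$ dates, is within $m\,\mathfrak b_n(\ell)$ in total variation of the product of their laws. This follows by induction from the definition of $\mathfrak b_n$.

**(F2)** If $X$ and $Y$ are functions of two such blocks, Davydov's inequality gives $|\operatorname{cov}(X,Y)|\le C\,\mathfrak b_n(\ell)^{1/2}(EX^4\,EY^4)^{1/4}$.

**(F3)** Let $X_s$ be independent, centered, symmetric $p\times p$ matrices with $\|X_s\|\le\chi$ and $\|\sum_sEX_s^2\|\le\varsigma^2$. Then (Tropp, 2012, Theorem 1.4)
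$$
P\Big(\Big\|\sum_sX_s\Big\|>z\Big)\le2p\exp\Big(-\frac{z^2}{2\varsigma^2+2\chi z/3}\Big).
$$

**Lemma A.2.** *Under Assumptions 3–4, $\|\hat M_i-M_i\|=O_p(\sqrt{\ell\log p/n})$. The pilot estimate in regime $i$ satisfies $\|b_0-\beta_i\|=O_p(\sqrt{p/n})$.*

*Proof.* Drop the index $i$. Assumption 4(ii), applied to one piece and then to the whole pilot block, gives
$$
\|EA_s^2\|\le C,\qquad \Big\|m^{-1}\sum_sEA_s-M\Big\|\le Cm^{-1/2}.
$$
Since $0\preceq A_s-A_s\wedge\chi\preceq A_s^2/\chi$, we obtain $\|E\hat M-M\|\le C\sqrt{\log p/m}$.

Treat odd and even $s$ separately. By (F1), each family may be taken to be independent, with an error in probability of at most $m\mathfrak b_n(\ell)\to0$. Apply (F3) to the centered versions of $A_s\wedge\chi$, with $\varsigma^2=Cm$ and $z=C_1\sqrt{m\log p}$. Then $\chi z=C_1m$, and the probability is at most $2/p$ for large $C_1$. This proves the first claim.

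The pilot Gram matrix $m^{-1}\sum_sA_s$ dominates $\hat M$, so its inverse has norm $O_p(1)$. By Assumption 4(i), the pilot average of $x_te_t$ has expected squared norm $O(p/n)$. The second claim follows. ∎

*Proof of Theorem 4.1.* There are $O(\log p)=o(n/\ell)$ blocks. By (F1), we may assume that they are independent, each keeping its original law.

Let $E^*$ denote expectation given the pilot blocks. For a random vector $X$, put
$$
|X|_*=\sup_{\|v\|=1}\{E^*(v'X)^2\}^{1/2}=\|E^*XX'\|^{1/2}.
$$
This quantity satisfies the triangle inequality.

**Step 1: linear representation.** Fix a regime and a group, and drop their indices. Write $P=\hat M^{-1}$ and $d_j=b_j-\beta$. Let $\bar M_j$ and $\bar s_j$ be the averages of $x_tx_t'$ and $x_te_t$ over $B_j$. By (4.1),
$$
d_j=(I-P\bar M_j)d_{j-1}+P\bar s_j .
$$
Given the pilot blocks, $d_{j-1}$ is independent of $\bar M_j$. For a unit vector $v$, therefore,
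$$
E^*\{v'(I-P\bar M_j)d_{j-1}\}^2\le|d_{j-1}|_*^2\;E^*\|(I-\bar M_jP)v\|^2 .
$$
For large $n$, every block has length at least $cn/J\ge\ell$. Assumption 4(ii) then gives, for all $j\le J+1$,
$$
|(I-P\bar M_j)d_{j-1}|_*\le\varrho_n|d_{j-1}|_*,\qquad \varrho_n=\|I-MP\|+C\|P\|\sqrt{\ell J/n}.\tag{A.5}
$$
By Lemma A.2 and Assumption 3, $\varrho_n=o_p(1)$.

With probability tending to one, $\varrho_n\le1/2$ and $\|P\|\le C$. On this event Assumption 4(i) gives $|d_j|_*\le\frac12|d_{j-1}|_*+C|B_j|^{-1/2}$. Since $|B_j|\ge cn2^{j-J}$ and $2^J\ge\sqrt p$,
$$
|d_J|_*\le p^{-1/2}\|d_0\|+Cn^{-1/2}\sum_{j\le J}2^{(j-J)/2}=O_p(n^{-1/2}).
$$
One more application of (A.5), together with $\|P-M^{-1}\|=o_p(1)$, yields
$$
\big|\tilde\beta-\beta-M^{-1}\bar s_{J+1}\big|_*=o_p(n^{-1/2}).\tag{A.6}
$$

Put $N=(1-4\eta)n/K$ and $g=\sqrt N\delta$. Let $\bar s_{ik}$ be the average of $x_te_t$ over main block $k$ of regime $i$. By (A.6),
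$$
\sqrt N\tilde\delta_k=g+\bar u_k+\bar\rho_k,\qquad \bar u_k=\sqrt N(M_2^{-1}\bar s_{2k}-M_1^{-1}\bar s_{1k}),\qquad|\bar\rho_k|_*=o_p(1).\tag{A.7}
$$
Assumption 4(iii) gives $\|\operatorname{var}(\bar u_k)-\Sigma\|\to0$. In the remaining steps we write $q$ for the dimension of $\tilde\delta_k$, which here equals $p$.

**Step 2: subdivision of the main blocks.** Choose integers $m\to\infty$ with $m^2\ell=o(n)$. Divide each main block into $m$ long pieces, whose lengths differ by at most one, separated by short pieces of length $\ell$.

By Assumption 4(i), the contribution of the short pieces to $\bar u_k$ has $|\cdot|_*$ at most $Cm\sqrt{\ell/n}\to0$. Move it into the remainder. This gives
$$
\sqrt N\tilde\delta_k=g+u_k+\rho_k,\qquad|\rho_k|_*=o_p(1),\qquad\|\operatorname{var}(u_k)-\Sigma\|\to0 .
$$

If $X,Y\in\mathbb R^q$ are independent given the pilot blocks, and $A$ is a function of those blocks, then
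$$
E^*(X'AY)^2=\operatorname{tr}\{A\,E^*(YY')\,A'\,E^*(XX')\}\le q\|A\|^2|X|_*^2|Y|_*^2 .
$$
The pairs $(u_k,\rho_k)$ are conditionally independent across $k$. Apply this bound to $u_k'(\hat H-H)u_l$, $\ \rho_k'\hat Hu_l$ and $\rho_k'\hat H\rho_l$, for $k\ne l$. The terms linear in $g$ are $O_p(\|g\|)$. We obtain
$$
NZ_{kl}=g'Hg+u_k'Hu_l+O_p(\|g\|)+o_p(\sqrt q+\|g\|^2).\tag{A.8}
$$

**Step 3: joint normality.** Let $\Psi=H^{1/2}\Sigma H^{1/2}$ and $\varsigma_n^2=\operatorname{tr}\Psi^2$, so that $cq\le\varsigma_n^2\le Cq$. We show that the variables $u_k'Hu_l/\varsigma_n$, $k<l$, converge jointly to independent standard normal variables.

Write $w_k=H^{1/2}u_k=\sum_{s=1}^{2m}w_{ks}$, with one term for each long piece. The terms are centered, and Assumption 4(i) gives
$$
E(v'w_{ks})^4\le C\|v\|^4/m^2,\qquad\text{hence}\qquad E\|w_{ks}\|^4\le Cq^2/m^2 .\tag{A.9}
$$
Let $\Psi_k=\sum_s\operatorname{var}(w_{ks})$. By (F2),
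$$
\|\Psi_k-\operatorname{var}(w_k)\|\le Cm\,\mathfrak b_n(\ell)^{1/2}.
$$
This tends to zero because $m^2=o(n/\ell)$. Thus $\|\Psi_k-\Psi\|\to0$. By (F1), we may take all the $w_{ks}$ to be independent for the rest of this step.

Fix $l\ge2$ and condition on $w_1,\dots,w_{l-1}$. The vector $(w_k'w_l)_{k<l}$ is then a sum of $2m$ independent centered vectors. Its covariance matrix has entries $w_k'\Psi_lw_{k'}$.

For $k\ne k'$, these entries have second moment $O(q)$. A diagonal entry has mean $\operatorname{tr}(\Psi_k\Psi_l)=\varsigma_n^2+o(q)$, and its variance is at most
$$
\sum_sE(w_{ks}'\Psi_lw_{ks})^2+2\operatorname{tr}\big[(\Psi_k\Psi_l)^2\big]\le Cq^2/m+Cq=o(q^2).
$$
The conditional covariance matrix, divided by $\varsigma_n^2$, therefore tends in probability to $I_{l-1}$. By (A.9), the Lyapunov ratio is at most $C\sum_{k<l}\|w_k\|^4/(mq^2)=O_p(1/m)$.

Hence the conditional characteristic function of $(w_k'w_l/\varsigma_n)_{k<l}$ converges in probability, and so in mean, to that of $\mathcal N(0,I_{l-1})$. The products with both indices below $l$ are functions of the conditioning variables. Induction on $l$ proves the joint limit.

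**Step 4: conclusion.** Suppose that $\mu_n\to\mu<\infty$. Then $\|g\|^2=O(\sqrt q)$, and
$$
g'Hg/\varsigma_n\to\theta:=\sqrt2(1-4\eta)\mu/K .
$$
By (A.8) and Step 3, the $\nu$ variables $NZ_{kl}/\varsigma_n$ converge to independent $\mathcal N(\theta,1)$ variables. The statistic (4.2) is scale invariant, so its limit is $t_{\nu-1}(\sqrt\nu\,\theta)$. Here $\sqrt\nu\,\theta=(1-4\eta)\sqrt{1-1/K}\,\mu$.

If $\mu_n\to\infty$, then (A.8) gives $NZ_{kl}/g'Hg\overset p\to1$ for every pair. It follows that $\mathcal T_n\overset p\to\infty$. ∎

*Proof of Theorem 4.2.* By (F1), the $2K$ blocks may be taken to be independent. In regime $i$ we have $E\zeta_t=M(\beta_i-b)$. Thus $\sqrt N\tilde\delta_k=g+\bar u_k$ exactly, where $g=\sqrt NM\delta$ and $\bar u_k$ is $\sqrt N$ times the difference of the block averages of $\zeta_t-E\zeta_t$.

Steps 2–4 above use only $\ell=o(n)$, the mixing condition, Assumption 4(i) and (iii), and the eigenvalue bounds on $\Sigma$. They therefore apply with $H=\hat H=I$. ∎

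*Proof of Theorem 5.1.* Multiply (A.6) by $R$, which has norm one. This gives (A.7) with $\bar u_k=\sqrt NRM_1^{-1}\bar s_{1k}$. Steps 2–4 apply in dimension $q$, with $m$ long pieces in place of $2m$. ∎

## Appendix B. Verification of Conditions for E1, E2 and E3

In this appendix the data are strictly stationary within each regime, and $\beta_i$ is the projection coefficient. We maintain the nondegeneracy conditions: $M_i=E(x_tx_t')$ has eigenvalues in $[c,C]$, and $\Lambda_i=n_i^{-1}\operatorname{var}(\sum_tx_te_t)\succeq cI$, where the sum runs over regime $i$.

*Assumption 3.* Suppose that $(y_t,x_t)$ depends on the current value and at most $p$ lags of an underlying process. Let the $\beta$-mixing coefficient of that process be at most $Ch^{-a}$ for some $a>0$, or at most $Cpe^{-ch}$. The second bound covers $O(p)$ independent series that mix geometrically at a common rate. Then
$$
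\ell=p+\lceil n/\log^2n\rceil
$$
satisfies Assumption 3 whenever $p\log p=o(n)$.

*Assumption 4(iii).* This follows from stationarity, mixing and Assumption 4(i). Take $m\to\infty$ with $m^2\ell=o(n)$, and let $k=[n/m]$. Cut an interval $B$ with $|B|\ge cn$ into pieces of length $k$, separated by gaps of length $\ell$. Leave a final piece of length between $\ell$ and $k+2\ell$.

By Assumption 4(i), the gaps and the final piece contribute $O(m\sqrt{\ell/n}+m^{-1/2})=o(1)$ to the $L^2$ norm of $|B|^{-1/2}\sum_Bv'x_te_t$. By (F2), the covariances between long pieces contribute $O(m\mathfrak b_n(\ell)^{1/2})=o(1)$ to its variance. Both bounds are uniform over unit vectors $v$. The normalized variance matrix on $B$ is therefore within $o(1)$ of that on a single piece. The same holds for the whole regime, which proves the claim.

It remains to check Assumption 4(i) and (ii).

### E1 and E2: Many Series and Many Lags

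Let $w_{s,t}$ be a centered array, where $s$ indexes series and $t$ indexes dates. Write $\alpha=(s,t)$.

**Proposition B.1.** *Suppose that $e_t=w_{0,t}$. Apart from an optional intercept, let the regressors be $w_{s,t-h}$ for distinct pairs $(s,h)$. Assume that*
$$
\sup_{\alpha_1}\sum_{\alpha_2,\dots,\alpha_k}|\operatorname{cum}(w_{\alpha_1},\dots,w_{\alpha_k})|\le C,\qquad2\le k\le8 .\tag{B.1}
$$
*Then Assumption 4(i) holds for every $\ell$, and Assumption 4(ii) holds for $\ell\ge p$.*

*Proof.* We first show that, for any finitely supported array $f$,
$$
E\Big\{\sum_{\alpha,\alpha'}f_{\alpha\alpha'}(w_\alpha w_{\alpha'}-Ew_\alpha w_{\alpha'})\Big\}^4\le C\Big(\sum_{\alpha,\alpha'}f_{\alpha\alpha'}^2\Big)^2 .\tag{B.2}
$$
The left side involves four copies of $f$ and eight indices. Expand the expectation in cumulants. Centering removes every partition that has a singleton cell, or a cell consisting of the two indices of one copy of $f$. Each remaining cell meets $k\ge2$ copies.

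Take absolute values and sum over the indices in one cell, using the absolute cumulant as a weight. By Hölder's inequality and (B.1), the result is at most $C$ times the product of the $\ell^k$ norms of those copies, each norm taken over the indices in the cell. These norms are bounded by the $\ell^2$ norms. Repeating this for every cell proves (B.2). The same argument gives $E(\sum_\alpha f_\alpha w_\alpha)^4\le C(\sum_\alpha f_\alpha^2)^2$.

Suppose first that there is no intercept. For a unit vector $v$, the squared coefficients of $\sum_Bv'x_te_t$ sum to $|B|$. So (B.2) gives Assumption 4(i). The same count applies to each of the $p$ coordinates of $\sum_B(x_tx_t'-M_i)v$, which gives Assumption 4(ii).

An intercept adds linear forms. Their squared coefficients sum to at most $|B|$ each, except in the intercept's own coordinate in (ii), where the sum is at most $p|B|$. Both bounds are preserved. ∎

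In E2, let $y_t$ be centered, with absolutely summable cumulants up to order eight and a positive spectral density. By Baxter (1962), the coefficients of its projection on $p$ lags have bounded $\ell^1$ norm. The pair $(e_t,y_t)$ therefore satisfies (B.1). The innovations need not be martingale differences, and no rate is imposed on the tail of the autoregressive coefficients.

For Theorem 4.2, apply (B.2) with $w_{0,t}=y_t-x_t'b$, assuming that this series and the regressors are centered and satisfy (B.1). Suppose that the lags have bounded order and the mixing coefficient is at most $Cpe^{-ch}$. Then $\ell=\lceil\sqrt n\rceil$ is admissible for any $p$ of polynomial order in $n$.

### E3: Series Regression

**Proposition B.2.** *Let $x_t=x_n(z_t)$, with $\|x_t\|^2\le Cp$ and $E(e_t^4|z_t)\le C$. Suppose that the $\rho$-mixing coefficients of $(y_t,z_t)$ are at most $Ch^{-a}$ for some $a>0$. Then Assumption 4(i) and (ii) hold for $\ell\ge p$.*

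*Proof.* Under this mixing rate, Theorem 1.1 of Shao (1995) gives, for centered stationary functions $X_t$ of $(y_t,z_t)$ and $k\in\{2,4\}$,
$$
E\Big|\sum_{t\in B}X_t\Big|^k\le C\big\{(|B|\,EX_t^2)^{k/2}+|B|\,E|X_t|^k\big\}.
$$
For $X_t=v'x_te_t$ we have $EX_t^2\le C$ and $EX_t^4\le Cp$. The case $k=4$ then gives Assumption 4(i) for $|B|\ge p$.

For Assumption 4(ii), apply the case $k=2$ to each coordinate of $(x_tx_t'-M_i)v$ and add the results. The total is at most $C|B|\,E\{\|x_t\|^2(v'x_t)^2\}\le Cp|B|$. ∎

The bound $\|x_t\|^2\le Cp$ holds for the usual normalized spline, wavelet and trigonometric bases. No undersmoothing is required.
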